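# ON LOCAL SOLUTIONS OF STATE CONSTRAINED PARABOLIC CONTROL PROBLEMS THAT ARE LOST UNDER REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is asked whether Moreau-Yosida and Lavrentiev regularization recover the same local solutions of a semilinear parabolic control problem with pointwise control and state constraints. The solutions considered have quadratic growth in an $L^\infty$-neighborhood, satisfy a Slater condition and a separation condition, and have a continuous adjoint state with zero terminal value. In space dimensions one and two, both methods are shown to recover every such solution. In each dimension $N\ge3$, nonconvex linear-quadratic problems are constructed in which such a solution is recovered by both methods, by either one alone, or by neither. When a method fails, its regularized problems eventually have no stationary point in a fixed $L^2$-neighborhood of the solution.

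**Key words.** optimal control, parabolic equation, pointwise state constraints, Moreau-Yosida regularization, Lavrentiev regularization, local solutions, quadratic growth

## 1. Introduction

This paper deals with the approximation of local solutions of nonconvex parabolic control problems with pointwise state constraints. Two standard ways of regularizing these constraints are the Moreau-Yosida penalization of Ito and Kunisch [10] and the Lavrentiev method of Meyer, Rösch and Tröltzsch [14]. We ask whether the two methods recover the same local solutions.

The known convergence theorems treat the methods alike. Neitzel and Tröltzsch [15, Theorem 4.11] approximate a local solution by local solutions of the Lavrentiev problems if quadratic growth holds in an $L^p$-neighborhood with $p<\infty$. They note that the penalization can be handled in the same way. For $p=\infty$, they assume in addition that certain auxiliary controls converge uniformly. For related elliptic results, see Hinze and Meyer [9] and Karl, Neitzel and Wachsmuth [11].

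Optimality in the sense of $L^\infty$ is what the sufficient conditions of Raymond and Tröltzsch [17], Casas, de los Reyes and Tröltzsch [3], and Krumbiegel and Rehberg [13] provide for parabolic problems. Without state constraints, the passage to larger neighborhoods was studied by Casas and Tröltzsch [6] and by Bayen, Bonnans and Silva [1]. With state constraints, the closest result is due to Casas, Mateos and Rösch [4], who derive growth in an $L^2$-neighborhood from a second-order condition for $N\le3$. In the negative direction, G. Wachsmuth [19] constructed a minimizer that satisfies a second-order sufficient condition but disappears under linear perturbations. Unlike ours, his objective is not weakly lower semicontinuous.

We work under the assumptions of [15] with $p=\infty$, together with a continuity condition on the adjoint state. First, we prove that both methods recover the local solution if $N\le2$ (Theorem 3.3). Neither a second-order condition nor uniform convergence is assumed.

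Next, we prove the main result, Theorem 4.7: for $N\ge3$, either method can lose the local solution, independently of the other. In particular, [15, Theorem 4.11] does not extend to $p=\infty$. In our examples, the success of the Lavrentiev method even depends on the choice of the origin in the control space.

The construction uses the second-order cost of moving a contact set, that is, the envelope-like effect of Kawasaki [12]. This is combined with a critically spaced array of contact points, in the spirit of Cioranescu and Murat [7].

## 2. The control problem and its regularizations

Let $Q=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$ and $Ay=-\sum\partial_j(a_{ij}\partial_iy)$. Denote by $y=G(u)$ the solution of
$$y_t+Ay+d(x,t,y)=u\ \text{ in }Q,\qquad \partial_Ay+\alpha y=0\ \text{ on }\Sigma,\qquad y(\cdot,0)=0 .$$
With $U_{ad}=\{u: u_a\le u\le u_b\}$, we consider
$$(P)\qquad \min_{u\in U_{ad}}f(u)=\int_QL(x,t,G(u),u)\,dxdt,\qquad y_a\le G(u)\le y_b .$$
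The norm and inner product of $L^2(Q)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and $\|\cdot\|_p$ is the norm of $L^p(Q)$. Balls $B_r(X)$ around $X=(x,t)$ refer to the metric $\varrho(X,X')=(|x-x'|^2+|t-t'|)^{1/2}$.

**Assumption 2.1.** *The domain $\Omega\subset\mathbb R^N$ is bounded, and of class $C^{1,1}$ if $N>1$. The coefficients $a_{ij}\in L^\infty(\Omega)$ are uniformly elliptic, and $0\le\alpha\in L^\infty(\partial\Omega)$. The bounds satisfy $u_a,u_b\in L^\infty(Q)$, $y_a,y_b\in C(\bar Q)$ and $y_a(\cdot,0)<0<y_b(\cdot,0)$.*

*The functions $L$ and $d$ are measurable in $(x,t)$ and of class $C^2$ in $(y,u)$. Together with their derivatives up to order two, they are bounded and Lipschitz on bounded sets, uniformly in $(x,t)$. Finally, $d_y\ge0$, and $L_{uu}\ge\beta_0>0$ for $u\in[\operatorname{ess\,inf}u_a,\operatorname{ess\,sup}u_b]$.*

For $r>1+N/2$, the operator $G$ then maps weakly convergent sequences in $L^r(Q)$ to uniformly convergent ones, and $f$ is weakly lower semicontinuous on $U_{ad}$; see [2, 15]. The regularized problems are
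$$(P_\gamma)\qquad\min_{u\in U_{ad}}f(u)+\frac\gamma2\big(\|(y_a-G(u))^+\|^2+\|(G(u)-y_b)^+\|^2\big),$$
$$(P_\lambda)\qquad\min_{u\in U_{ad}}f(u),\qquad y_a\le\lambda u+G(u)\le y_b .$$
An *$L^p$-local solution* is a minimizer among the feasible controls in some $L^p$-neighborhood. Since $U_{ad}$ is bounded in $L^\infty(Q)$, all $p<\infty$ give the same notion. The notion for $p=\infty$ is weaker.

**Definition 2.2.** *The Lavrentiev method* recovers *$\bar u$ if, for all small $\lambda>0$, problem $(P_\lambda)$ has an $L^2$-local solution $u_\lambda$, and $\|u_\lambda-\bar u\|\to0$. It* loses *$\bar u$ if a fixed $L^2$-neighborhood of $\bar u$ contains no $L^\infty$-local solution of $(P_\lambda)$ for any sufficiently small $\lambda>0$. The same terms are used for the Moreau-Yosida method as $\gamma\to\infty$.*

For a feasible $\bar u$ with state $\bar y$, let $\mathcal A_a=\{\bar y=y_a\}$, $\mathcal A_b=\{\bar y=y_b\}$ and $\mathcal A=\mathcal A_a\cup\mathcal A_b\subset\bar Q$.

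**Assumption 2.3.** *There are positive numbers $\rho_0,\sigma_0,\kappa,\varepsilon$ such that the following conditions hold.*

1. *(Slater condition) Some $u_0$ satisfies $u_a+\rho_0\le u_0\le u_b-\rho_0$ and $y_a+\rho_0\le\bar y+G'(\bar u)(u_0-\bar u)\le y_b-\rho_0$.*
2. *(Separation) The sets $\{\bar u\le u_a+\sigma_0\}$, $\{\bar u\ge u_b-\sigma_0\}$, $\{\bar y\le y_a+\sigma_0\}$ and $\{\bar y\ge y_b-\sigma_0\}$ are pairwise disjoint.*
3. *(Growth) $f(u)\ge f(\bar u)+\kappa\|u-\bar u\|^2$ for all feasible $u$ with $\|u-\bar u\|_\infty\le\varepsilon$.*
4. *(Continuity) On a neighborhood of $\mathcal A$ in $\bar Q$, the function $L_u(\cdot,\bar y,\bar u)$ agrees a.e. with a continuous function that vanishes for $t=T$.*

Conditions 1–3 are those of [15]. By separation, $-L_u$ equals the adjoint state near $\mathcal A$. Condition 4 therefore asks for a continuous adjoint state with zero terminal value. It admits singular multipliers, such as the surface measure in Section 4, but it excludes multiplier mass at $t=T$.

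We recall the localization argument of [5] and [15, Section 4.1].

**Lemma 2.4.** *Under Assumption 2.1, both methods recover every strict $L^2$-local solution $\bar u$ that satisfies the Slater condition.*

*Proof.* Take a closed $L^2$-ball around $\bar u$ in which $\bar u$ is the only minimizer of $(P)$. Let $u_n$ minimize a sequence of regularized problems in this ball. Comparison with $\bar u$ for $(P_\gamma)$, or with the feasible control $\bar u+C\lambda(u_0-\bar u)$ for $(P_\lambda)$, gives $\limsup f(u_n)\le f(\bar u)$.

Weak limit points of $u_n$ are feasible for $(P)$, so they equal $\bar u$. Since $L_{uu}\ge\beta_0$, we obtain $f(u_n)-f(\bar u)\ge\frac{\beta_0}2\|u_n-\bar u\|^2+o(1)$. Hence $u_n\to\bar u$, and $u_n$ eventually lies in the interior of the ball. □

## 3. Recovery in space dimensions one and two

### 3.1. Level sets of adjoint states

For $0\le c\in L^\infty(Q)$, let $S_ch$ solve $z_t+Az+cz=h$ with homogeneous initial and boundary conditions. For $r>1+N/2$, the operator $S_c:L^r(Q)\to C(\bar Q)$ is compact and depends continuously on $c$. Its adjoint acts on measures by
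$$S_c^*\nu(X)=\int K_c(X',X)\,d\nu(X').$$
The kernel vanishes for $t'\le t$, is continuous off the diagonal of $\bar Q\times\bar Q$, and satisfies the Chapman-Kolmogorov identity. For $t'>t$,
$$0\le K_c\le \frac{C}{(t'-t)^{N/2}}\exp\Big(-\frac{|x'-x|^2}{C(t'-t)}\Big),\qquad K_c\le e^{\|c-\tilde c\|_\infty(t'-t)}K_{\tilde c}.\tag{3.1}$$
Moreover, $\int_\Omega K_c\,dx$ and $\int_\Omega K_c\,dx'$ are at most one, and they tend to one uniformly as $t'-t\downarrow0$.

For $c=0$, these facts follow from [8] and [16, Section 4], applied to $A$ and $A^*$ (with a dummy variable if $N=1$). Duhamel's formula and the comparison principle extend them to bounded $c$.

The first lemma is a variant of the weak Harnack inequality, cf. [18]. Its exponent is responsible for the role of the dimension.

**Lemma 3.1.** *Let $q=1+2/N$ and $M>0$. There are $C,\bar\rho>0$ with the following property. Let $0\le c\le M$, $\nu\ge0$, $W=S_c^*\nu$, $X_0\in\bar Q$, $\rho\le\bar\rho$, $t_0>4\rho^2$ and $0<s'\le s$. Put*
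$$E=\{W>s\}\cap B_\rho(X_0),\qquad E'=\{W>s'\}\cap B_{2\rho}(X_0).$$
*If $|E'|\le\rho^{N+2}/C$, then $s^q|E|\le C(s')^q|E'|$.*

*Proof.* (i) We begin with the classical domination principle. Let $E_0\subset E$ have positive measure, and let $V=S_c^*1_{E_0}$. Splitting the integral at the time lag $|E_0|^{2/(N+2)}$ gives $V\le C_1|E_0|^{2/(N+2)}$.

Put $a=s/(C_1|E_0|^{2/(N+2)})$. Then $\psi=W-aV$ is nonnegative on $E_0$. For every $n$, the resolvent identity and the maximum principle yield
$$\psi=S^*_{c+n1_{E_0}}\big(\nu+n1_{E_0}\psi-a1_{E_0}\big)\ge-aS^*_{c+n1_{E_0}}1_{E_0}\ge-a/n .$$
Thus $W\ge aV$ a.e. in $Q$.

(ii) Fix a large $\Lambda\ge4$ and a small $\bar\rho$. Let $X\in E$, $r\le\rho/\Lambda$ and $E_0=E\cap B_r(X)$. At each time in $(t-3r^2,t-2r^2)$, the kernel properties show that $V\le Cr^{-N}|E_0|$. They also show that the integral of $V$ over the spatial ball of radius $\Lambda r/2$ around $x$ is at least $|E_0|/2$.

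Hence $V\ge c_1r^{-N}|E_0|$ on a subset of $B_{\Lambda r}(X)$ of measure at least $c_1r^{N+2}$, with a constant $c_1>0$. Setting $\vartheta=(2C_1s'/(c_1s))^q$, we obtain from (i)
$$|E\cap B_r(X)|\ge\vartheta r^{N+2}\quad\Longrightarrow\quad|E'\cap B_{\Lambda r}(X)|\ge c_1r^{N+2}.\tag{3.2}$$

(iii) If $\vartheta\ge|B_1|$, the assertion follows from $E\subset E'$. Otherwise, at each density point $X\in E$, there is a largest $r=r(X)\le\rho/\Lambda$ satisfying the premise of (3.2). The smallness of $|E'|$ gives $5\Lambda r\le\rho/\Lambda$. By maximality,
$$|E\cap B_{5\Lambda r}(X)|\le\vartheta(5\Lambda r)^{N+2}\le C\vartheta\,|E'\cap B_{\Lambda r}(X)|.$$
Vitali's covering lemma now gives $|E|\le C\vartheta|E'|$. □

Under Assumptions 2.1 and 2.3, the sets $\mathcal A_a$ and $\mathcal A_b$ are compact, disjoint, and contained in $\{t>0\}$.

**Lemma 3.2.** *Let $N\le2$, $0\le c_n\to\bar c$ in $L^\infty(Q)$, and $\ell_n\to\bar\ell$ in $L^3(Q)$. For $i=a,b$, let $0\le\mu_n^i\rightharpoonup^*\bar\mu^i$, with $\operatorname{supp}\mu_n^i$ eventually in every neighborhood of $\mathcal A_i$. Put*
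$$p_n=S_{c_n}^*(\ell_n+\mu_n^b-\mu_n^a),\qquad\bar p=S_{\bar c}^*(\bar\ell+\bar\mu^b-\bar\mu^a),\qquad w_n=p_n-\bar p .$$
*Suppose that, on a neighborhood $O$ of $\mathcal A$, $\bar p$ agrees a.e. with a continuous function vanishing for $t=T$. Then, for each $\epsilon\in(0,1)$,*
$$\int_Q(|w_n|-\epsilon)^+\le o(1)\int_O\min(|w_n|,1)^2\qquad(n\to\infty).$$

*Proof.* (i) The potential $S^*_{\bar c}\bar\mu^b$ is continuous away from $\mathcal A_b$. Near $\mathcal A_b$, it equals $\bar p+S_{\bar c}^*(\bar\mu^a-\bar\ell)$. It therefore has a representative $P\in C(\bar Q)$ with $P(\cdot,T)=0$. For $\tau>0$ and a.e. $X$,
$$\int_{\{t<t'\le t+\tau\}}K_{\bar c}(X',X)\,d\bar\mu^b(X')=P(X)-\int_\Omega K_{\bar c}((x',t+\tau),X)P(x',t+\tau)\,dx',$$
where the last term is absent if $t+\tau\ge T$. The right-hand side tends to zero uniformly as $\tau\downarrow0$. The same holds for $\bar\mu^a$. Consequently,
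$$\sup_{X_0\in\mathcal A}\big\|S^*_{\bar c}\big(1_{B_\rho(X_0)}(\bar\mu^a+\bar\mu^b)\big)\big\|_\infty\to0\qquad(\rho\downarrow0).\tag{3.3}$$
Indeed, use $\tau=3\rho^2$ for $t>t_0-2\rho^2$, and the Chapman-Kolmogorov identity for earlier times.

(ii) Fix $\delta\in(0,\epsilon/8)$ and then a small $\rho$. Cover $\mathcal A$ by finitely many balls $B_\rho(X_i)$ with $X_i\in\mathcal A$. We arrange that the sets $B_{2\rho}(X_i)\cap\bar Q$ lie in $O$ and have overlap bounded in terms of $N$. Outside this cover, $w_n\to0$ uniformly, by the continuity of the kernel and (3.1).

Suppose $X_i\in\mathcal A_b$; the other case is symmetric. Take a continuous cutoff $0\le\theta\le1$, supported in $B_{4\rho}(X_i)$ and equal to one on $B_{3\rho}(X_i)$. Put $W_n=S^*_{c_n}(\theta\mu_n^b)$. On $B_{2\rho}(X_i)$, the functions $p_n-W_n$ converge uniformly to $\bar p-S_{\bar c}^*(\theta\bar\mu^b)$. By (3.3) and the choice of $\rho$, we have $|w_n-W_n|\le2\delta$ there for large $n$.

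(iii) By compactness, $w_n\to0$ in $L^1(Q)$. Hence the smallness condition of Lemma 3.1 eventually holds for $W_n$ and all $s'\ge4\delta$. Since $q\ge2$, we obtain for $s\ge\epsilon$ and $4\delta\le s'\le\epsilon/2$
$$s^2\,|\{|w_n|>s\}\cap B_\rho(X_i)|\le C(s')^2\,|\{|w_n|>s'/2\}\cap B_{2\rho}(X_i)|.$$
Integrate with respect to $ds'/s'$ and $ds/s^2$, and sum over $i$. For large $n$, this gives
$$\int_Q(|w_n|-\epsilon)^+\le\frac{C}{\epsilon\log(\epsilon/(8\delta))}\int_O\min(|w_n|,1)^2 .$$
The constant $C$ is independent of $\delta$, which was arbitrary. □

### 3.2. Convergence analysis

**Theorem 3.3.** *Let $N\le2$, and let Assumptions 2.1 and 2.3 hold. Then quadratic growth holds in an $L^2$-neighborhood of $\bar u$, and both methods recover $\bar u$.*

*Proof.* By Lemma 2.4, it suffices to prove the growth. If it fails, there are feasible $v_n$ with
$$0<t_n=\|v_n-\bar u\|\to0,\qquad f(v_n)\le f(\bar u)+t_n^2/n .$$

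(i) We may assume $\varepsilon<\sigma_0$. Let $U^\varepsilon=\{u\in U_{ad}:\|u-\bar u\|_\infty\le\varepsilon\}$. For a number $\Lambda>0$ to be fixed below, let $u_n$ minimize
$$F_n(u)=f(u)+\tfrac\Lambda2\|G(u)-G(v_n)\|^2$$
over the feasible controls in $U^\varepsilon$. The inequality $F_n(u_n)\le F_n(\bar u)$ and the growth condition give $\|u_n-\bar u\|=O(t_n)$. In particular, $y_n=G(u_n)\to\bar y$ uniformly.

For a small fixed $s>0$, the control $\hat u=\bar u+s(u_0-\bar u)$ lies in $U^\varepsilon$. For large $n$, it is a linearized Slater point at $u_n$ with margin $s\rho_0/2$. The multiplier rule [2] provides measures $\mu_n^a,\mu_n^b\ge0$, supported in $\{y_n=y_a\}$ and $\{y_n=y_b\}$, such that
$$(\varphi_n,u-u_n)\ge0\quad\forall u\in U^\varepsilon,\qquad\varphi_n=L_u(\cdot,y_n,u_n)+p_n .\tag{3.4}$$
Here $p_n$ is as in Lemma 3.2, with $c_n=d_y(\cdot,y_n)$ and $\ell_n=L_y(\cdot,y_n,u_n)+\Lambda(y_n-G(v_n))$.

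Inserting $\hat u$ bounds the total mass of the multipliers by $2F_n'(u_n)(\hat u-u_n)/(s\rho_0)$. Therefore $\limsup\|p_n\|_{3/2}$ is bounded independently of $\Lambda$. Along a subsequence the multipliers converge weakly*, and $\bar\varphi=L_u(\cdot,\bar y,\bar u)+\bar p$ satisfies (3.4) at $\bar u$.

(ii) Choose a neighborhood $O$ of $\mathcal A$ on which the continuity condition holds and $u_a+\sigma_0<\bar u<u_b-\sigma_0$. Then $\bar\varphi=0$ on $O$, so Lemma 3.2 applies. On $O$ we also have $\varphi_n=0$ wherever $|u_n-\bar u|<\varepsilon$. Thus
$$\min(|w_n|,1)\le C(|u_n-\bar u|+|y_n-\bar y|)\quad\text{on }O.$$
It follows that $\int_Q(|w_n|-\epsilon)^+=o(t_n^2)$ for every $\epsilon>0$.

Where $|u_n-\bar u|<\varepsilon$, the pointwise form of (3.4) gives $\varphi_n(v_n-u_n)\ge0$. Where $u_n=\bar u+\varepsilon$, we have $\varphi_n\le0\le\bar\varphi$, and hence
$$|\varphi_n|\le\bar\varphi-\varphi_n\le|w_n|-\beta_0\varepsilon/2$$
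for large $n$. The case $u_n=\bar u-\varepsilon$ is symmetric. We conclude that
$$(\varphi_n,v_n-u_n)\ge-o(t_n^2).\tag{3.5}$$

(iii) Put $\delta u=v_n-u_n$ and $\delta y=G(v_n)-y_n$. Then $\delta y=S_{c_n}(\delta u-R_n)$ with $|R_n|\le C\,\delta y^2$. Feasibility of $v_n$ gives $\int\delta y\,d(\mu_n^b-\mu_n^a)\le0$, so $(\ell_n,\delta y)\ge(p_n,\delta u-R_n)$. Taylor's formula now yields
$$F_n(v_n)-F_n(u_n)\ge(\varphi_n,\delta u)+\tfrac{\beta_0}4\|\delta u\|^2+(\tfrac\Lambda2-C)\|\delta y\|^2-C\|p_n\|_{3/2}\|\delta y\|_6^2 .$$
Since $|\delta y|\le S_0|\delta u|$ and $N\le2$, (3.1) implies $\|\delta y\|_8\le C\|\delta u\|$. By interpolation, the last term is bounded in modulus by $\frac{\beta_0}8\|\delta u\|^2+C\|\delta y\|^2$.

These constants are independent of $\Lambda$, so we can fix $\Lambda$ to absorb the terms in $\|\delta y\|^2$. Using (3.5) and the growth condition at $u_n$, we find
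$$f(v_n)=F_n(v_n)\ge f(\bar u)+\kappa\|u_n-\bar u\|^2+\tfrac{\beta_0}8\|v_n-u_n\|^2-o(t_n^2).$$
For large $n$, the right-hand side is at least $f(\bar u)+ct_n^2$ with $c>0$. This is a contradiction. □

## 4. Loss of local solutions in higher dimensions

From now on, $N\ge3$. In the following problems, the state touches its bound on a piece of a hyperplane. Tilting the state about this hyperplane lowers the cost, but nearby contact points prevent the tilt unless the control has peaks of a fixed height. Each regularization spreads the multiplier to one side of the hyperplane, and this side decides whether a local solution survives.

### 4.1. A family of control problems

Let $\Omega=\{|x|<2N\}$, $T=2$, $A=-\Delta$ and $\alpha=0$. We write $S=S_0$, $H=\partial_t-\Delta$, and $X=(x_1,\xi)$ with $\xi=(x_2,\dots,x_N,t)$. Put
$$D=[0,1]^{N-1}\times[1,2],\qquad m_h(x_1)=\int_D(Sh)(x_1,\xi)\,d\xi .$$
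By maximal regularity, $h\mapsto m_h$ is bounded from $L^2(Q)$ to $H^2(-1,1)$. It is therefore compact into $C^1[-1,1]$.

**Lemma 4.1.** *If $0\ne h\in L^2(Q)$ and $x_1h\ge0$, then $m_h'(0)>0$.*

*Proof.* We may replace $h$ by its odd part in $x_1$, which is nonzero. Then $z=Sh$ is odd, and it is nonnegative for $x_1>0$ by the maximum principle. Choose $t_1<2$ with $z(t_1)\ne0$. For $t>t_1$ and $x_1>0$, the function $z$ dominates the odd solution $\tilde z$ of the homogeneous equation starting from $z(t_1)$. Hopf's lemma gives $\partial_1\tilde z>0$ on $\{x_1=0\}$. Now apply Fatou's lemma to $m_h(x_1)/x_1$. □

*The descent direction.* The ball has a first nonconstant Neumann eigenfunction $\phi=x_1J(|x|)$ with $J>0$. Let $k_0=\phi\,1_{\{t<1/2\}}$ and $\zeta=Sk_0$, with $\phi$ scaled so that $|\zeta|\le|x_1|$. Separation of variables gives $S^*\zeta=\phi\,\theta^*(t)$ with $\theta^*>0$ on $[0,2)$. Fix $b$ such that $b\theta^*>1$ on $[0,\frac12]$. Then
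$$e:=bS^*\zeta-k_0\quad\text{satisfies}\quad x_1e>0\ \text{ a.e.}\tag{4.1}$$

The remaining data depend on a small $\eta>0$ and on two signs $\sigma_M,\sigma_L\in\{-1,1\}$. Constants $C$ are independent of $\eta$, while constants $C_\eta$ may depend on it.

*The contact points.* Let $\ell_j=2^{-Nj}$ and $r_j=2^{-(N+1)j}$. Divide $D$ into $\ell_j^{-(N+1)}=r_j^{-N}$ cells with spatial sides $\ell_j$ and duration $\ell_j^2$. Let $Z_j$ consist of the points $(r_j,\xi)$ where $\xi$ is the center of a cell. Let $Z$ be the union of all $Z_j$ with $r_j\le\eta/4$. The balls $B_P=B_{r_j/4}(P)$, $P\in Z_j\subset Z$, are pairwise disjoint.

*The state bounds.* Take $\psi_0\in C_c^\infty(B_{1/4}(0))$ with $0\le\psi_0\le1=\psi_0(0)$. Put $\psi=(1-|x|^2-|t|)\psi_0$ and $\psi_P=\psi((x-x_P)/r_j,(t-t_P)/r_j^2)$. Define
$$g(x_1)=\begin{cases}x_1^2,&\sigma_Mx_1\ge0,\\4x_1^2,&\sigma_Mx_1<0,\end{cases}\qquad y_b=g(x_1)\Big(1-\sum_{P\in Z}\psi_P\Big)+\operatorname{dist}(\xi,D)^2,\qquad y_a=-4,$$
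where dist is the Euclidean distance. The derivatives $\partial_ty_b$ and $\nabla^2y_b$ are bounded. The function $y_b\ge0$ vanishes exactly on $(\{0\}\times D)\cup Z$, and
$$y_b\ge\tfrac12\varrho(\cdot,P)^2\ \text{ on }B_P,\qquad y_b\ge x_1^2+\operatorname{dist}(\xi,D)^2\ \text{ outside }\textstyle\bigcup B_P .\tag{4.2}$$

*The equation and the control bounds.* Let $\omega=-1_{\{\sigma_Lx_1<0\}}$ and $d(x,t,y)=\omega(x)$. We use the variable $h=u-\omega$, so that $G(u)=Sh$. The bounds $u_a,u_b$ are defined by requiring
$$|h|\le1\ \text{ in }Q,\qquad x_1h\ge0\ \text{ where }|x_1|\ge\eta .$$
Such $h$ are called *admissible*. Since $|Sh|\le2$, the lower state bound can be ignored in $(P)$, in $(P_\gamma)$, and in $(P_\lambda)$ for $\lambda\le1$.

*The objective.* Let $\pi(X)=\int_DK_0((0,\xi),X)\,d\xi$. By (3.1), time lags below $\tau$ contribute at most $C\sqrt\tau$ to this integral. Hence $\pi\in C(\bar Q)$ and $\pi(\cdot,2)=0$. We set $L=\frac12(u-\omega)^2-\frac b2y^2-\eta\pi\,(u-\omega)$. In terms of $h$,
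$$f(h)=\tfrac12\|h\|^2-\tfrac b2\|Sh\|^2-\eta\,m_h(0).$$
The reference control is $\bar u=\omega$, that is, $h=0$.

Assumption 2.1 and the continuity condition hold. For the Slater and separation conditions, put
$$V=\{X\in\bar Q:|x_1|<\eta/2,\ \operatorname{dist}(\xi,D)<1/4\}.$$
This set contains all $B_P$. We have $k_0=0$ on $V$ and $y_b\ge\eta^2/4$ outside $V$. The almost active sets of the control are $\{x_1\ge\eta\}$ and $\{x_1\le-\eta\}$, so separation holds for $\sigma_0<\eta^2/4$.

Fix a smooth cutoff $0\le\chi\le1$, equal to one on $V$ and supported in $\{|x_1|<\eta,\ \operatorname{dist}(\xi,D)<1/2\}$. The control $h_0=-aH\chi+a^2\operatorname{sign}x_1$ satisfies $Sh_0\le-a\chi+2a^2$. For small $a>0$, it is a Slater point.

### 4.2. Analysis of the unregularized problem

To verify the growth condition, we first estimate the effect of the contact points.

**Lemma 4.2.** *If $h\in L^\infty(Q)$, $Sh\le0$ on $Z_j$, and $1\le\Lambda\le2^j$, then*
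$$m_h(r_j)\le\Lambda^2r_j^2\|h\|_\infty+C\Lambda^{1-N/2}r_j\|h\|.$$

*Proof.* Let $I=(-\frac12,\frac12)^{N+1}$, and let $z\in W_2^{2,1}(I)$ be continuous with $Hz$ bounded. Multiply $z$ by a cutoff and represent $z(0)$ by the heat kernel of $\mathbb R^N$. This kernel has integral $\rho^2$ over time lags below $\rho^2$. Since $N\ge3$, its $L^2$-norm over larger lags is $C\rho^{1-N/2}$.

Let $\langle z\rangle$ be the mean of $z$ over $I\cap\{x_1=0\}$. Using also the trace theorem, we obtain for $0<\rho\le1$
$$|z(0)-\langle z\rangle|\le\rho^2\|Hz\|_\infty+C\rho^{1-N/2}\|z\|_{W^{2,1}_2(I)} .$$
Subtracting an affine function of $x$ changes neither the left-hand side nor $Hz$. By Poincaré's inequality, the last norm can thus be replaced by $[z]_I=\|(z_t,\nabla^2z)\|_{L^2(I)}$.

Rescale to the box $I_P$ with center $P\in Z_j$, spatial sides $\ell_j$ and duration $\ell_j^2$, and choose $\rho=\Lambda r_j/\ell_j$. Since $Sh(P)\le0$, the mean of $Sh(r_j,\cdot)$ over the corresponding cell is at most
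$$(\Lambda r_j)^2\|h\|_\infty+C(\Lambda r_j)^{1-N/2}[Sh]_{I_P}.$$
Multiply by the cell measure $r_j^N$ and sum. The boxes are disjoint, so $\sum_P[Sh]_{I_P}\le Cr_j^{-N/2}\|h\|$. This gives the assertion. □

**Lemma 4.3.** *For every sufficiently small $\eta$, there is $\varepsilon>0$ such that $f(h)\ge\frac14\|h\|^2$ for all feasible $h$ with $\|h\|_\infty\le\varepsilon$.*

*Proof.* Suppose the assertion fails for some $\eta$. Take feasible $h_n$ with $\|h_n\|_\infty\to0$ and $f(h_n)<t_n^2/4$, where $t_n=\|h_n\|>0$. We may assume $h_n/t_n\rightharpoonup h$. Since $m_{h_n}(0)\le0$,
$$\tfrac14t_n^2+\eta|m_{h_n}(0)|\le\tfrac b2\|Sh_n\|^2 .$$
Thus $\|Sh\|^2\ge1/(2b)$ and $|m_{h_n}(0)|\le Ct_n^2/\eta$.

Fix $\Lambda\ge1$, and choose $j=j(n)$ with $\Lambda t_n\le r_j<2^{N+1}\Lambda t_n$. For large $n$, Lemma 4.2 gives
$$\frac{m_{h_n}(r_j)-m_{h_n}(0)}{r_jt_n}\le C\Lambda^3\|h_n\|_\infty+C\Lambda^{1-N/2}+\frac C{\eta\Lambda}.$$
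Letting first $n\to\infty$ and then $\Lambda\to\infty$, we find $m_h'(0)\le0$. Moreover, $\|h\|\le1$, and $x_1h\ge0$ for $|x_1|\ge\eta$.

If this happened along a sequence $\eta\to0$, a weak limit of the functions $h$ would be nonzero and would contradict Lemma 4.1. □

Controls with peaks can avoid the contact points. We construct the peaks for all $\lambda$ at once, writing $\mathcal T_\lambda z=z+\lambda Hz$.

**Lemma 4.4.** *There is $c_0>0$ with the following property. Let $\lambda,R,s\ge0$ and $W>0$ satisfy $0<RW+s\le c_0W^2$. Then there is a smooth function $\mathcal B$, supported in the balls $B_P$ with $r_j\ge W$, such that $R\zeta+s-\mathcal T_\lambda\mathcal B\le y_b$ on these balls and*
$$\|H\mathcal B\|_\infty\le\tfrac14,\qquad\|H\mathcal B\|^2\le CW^{-N}(RW+s)^{1+N/2}.$$

*Proof.* Choose $\beta\in C_c^\infty(B_2(0))$ with $|\beta|,|H\beta|\le\frac14$, and with $\beta,H\beta\ge c_1>0$ on $B_1(0)$. A small multiple of $2+t$, suitably cut off, will do. For $P\in Z_j$ with $r_j\ge W$, put
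$$\rho^2=\frac{2(Rr_j+s)}{c_1},\qquad\beta_P=\frac{\rho^4}{\rho^2+\lambda}\,\beta\Big(\frac{x-x_P}\rho,\frac{t-t_P}{\rho^2}\Big).$$
With $c_0=c_1/128$, the support of $\beta_P$ lies in $B_P$.

The function $\rho^{-2}\mathcal T_\lambda\beta_P$ is a convex combination of the rescaled functions $\beta$ and $H\beta$. Hence $\mathcal T_\lambda\beta_P\ge c_1\rho^2$ on $B_\rho(P)$. On the rest of $B_P$, (4.2) gives $y_b+\mathcal T_\lambda\beta_P\ge\rho^2/4$. In both cases,
$$y_b+\mathcal T_\lambda\beta_P\ge c_1\rho^2\ge R\zeta+s .$$
Let $\mathcal B=\sum\beta_P$. Then $|H\mathcal B|\le\frac14$ and
$$\|H\mathcal B\|^2\le C\sum_{r_j\ge W}r_j^{-N}(Rr_j+s)^{1+N/2}\le CW^{-N}(RW+s)^{1+N/2}\sum_{r_j\ge W}(W/r_j)^{N/2-1}.$$
The last sum is bounded because $N\ge3$. □

**Lemma 4.5.** *Let $\eta$ be small and $0\le\lambda\le1$. For $0<R\le R_0(\eta)$, there is an admissible $k$ with*
$$\lambda k+Sk\le y_b,\qquad m_k(0)=-2\eta^{-1/4}R^2,\qquad\|k-Rk_0\|\le C\eta^{1/16}R .$$

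*Proof.* Apply Lemma 4.4 with $s=0$ and $W=\eta^{-1/4}R$. Put $z=R\zeta-\mathcal B-2RW\chi$ and $k=Hz$, so that $Sk=z$.

The inequality $\mathcal T_\lambda z\le y_b$ holds on the balls with $r_j\ge W$ by Lemma 4.4. On the other balls, it follows from $R\zeta\le2RW$. On the rest of $V$, use $R|x_1|-x_1^2\le R^2/4\le2RW$. Outside $V$, we have $\mathcal T_\lambda z\le C_\eta R\le\eta^2/4$.

For small $R$, we have $|k|\le1$, and $k=Rk_0$ for $|x_1|\ge\eta$. Finally,
$$\|k-Rk_0\|\le CR\,(R/W)^{(N-2)/4}+C_\eta R^2\le C\eta^{1/16}R.\qquad\square$$

For $\lambda=0$, these controls are feasible for $(P)$, and they tend to zero in $L^2(Q)$ as $R\downarrow0$. By (4.1), for small $\eta$,
$$f(k)\le R^2\big(-\tfrac12(k_0,e)+C\eta^{1/16}\big)<0 .\tag{4.3}$$

### 4.3. Expansion of the regularized problems

We write $\gamma=\lambda^{-2}$ and treat both methods together. The notation is listed below; the function $\mu$ is defined after the table.

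| | Moreau-Yosida | Lavrentiev |
|---|---|---|
| $\sigma$ | $\sigma_M$ | $\sigma_L$ |
| $g_\lambda,\ y_\lambda$ | $g,\ y_b$ | $g-\lambda\omega,\ y_b-\lambda\omega$ |
| $\mathcal T$ | $\mathcal T_0$ | $\mathcal T_\lambda$ |
| feasible set $\mathcal U$ | admissible $h$ | admissible $h$ with $\lambda h+Sh\le y_\lambda$ |
| $\tilde h$ | $h$ | $h+\lambda\mu$ |

In both cases $\mathcal U$ is convex. The regularized objective has the form $E(h)-\frac b2\|Sh\|^2$, where $E-\frac12\|\cdot\|^2$ is convex.

As an approximate multiplier, we use
$$\mu(x_1)=\lambda^{-2}\big(w^2-g_\lambda(x_1)\big)^+,\qquad\text{with $w>0$ determined by }\int\mu\,dx_1=\eta .$$
As a function on $Q$, $\mu$ stands for $\mu(x_1)1_D(\xi)$.

On a half-line where $g=x_1^2$, the function $(w^2-g)^+$ has mass $\frac23w^3$ and absolute first moment $\frac14w^4$. Where $g=4x_1^2$, the values are $\frac13w^3$ and $\frac1{16}w^4$. For small $\lambda$ we have $w^2<\lambda$, so in the Lavrentiev case only the half-line $\sigma_Lx_1\ge0$ contributes. In all cases,
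$$\eta\lambda^2\le w^3\le3\eta\lambda^2,\qquad\int x_1\mu\,dx_1=\sigma\tau\quad\text{with}\quad\tfrac3{16}\eta w\le\tau\le\tfrac38\eta w .\tag{4.4}$$
Also $\|\lambda\mu\|^2\le\eta w^2$. We put $c_\lambda=\frac12\|\lambda\mu\|^2-\eta w^2$.

**Lemma 4.6.** *For small $\eta$, there is $\delta(\eta)>0$ such that, for $0<\lambda\le\delta(\eta)$, we have $w<\eta$ and $\|S(\lambda\mu)\|\le\eta\tau$, and the following statements hold.*

*(a) Every $h\in\mathcal U$ satisfies*
$$E(h)\ge c_\lambda+\tfrac12\|\tilde h\|^2+\sigma\tau\,m_{\tilde h}'(0)-\eta(\tau+\|\tilde h\|)^2 .$$

*(b) For $0\le R\le\delta(\eta)$, there is $k\in\mathcal U$ with $\|\tilde k-Rk_0\|\le C\eta^{1/16}(R+\tau)$ and*
$$E(k)\le c_\lambda+\tfrac12R^2\|k_0\|^2+\sigma\tau R\,m_{k_0}'(0)+C\eta^{1/16}(R+\tau)^2 .$$

*Proof.* The symbol $o(\cdot)$ refers to $\lambda\downarrow0$ with $\eta$ fixed. By (4.4), $w$ and $\tau$ are then of exact order $\lambda^{2/3}$. The functions $\lambda\mu/\tau$ are bounded in $L^2(Q)$, and the measure of their supports tends to zero. They converge weakly to zero, so $\|S(\lambda\mu)\|=o(\tau)$ and $m'_{\lambda\mu}(0)=o(\tau)$. Since $H^2(-1,1)\subset C^{1,1/2}[-1,1]$, we also have
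$$|(\mu,Sh)-\eta\,m_h(0)-\sigma\tau\,m_h'(0)|\le C\tau\sqrt w\,\|h\|.\tag{4.5}$$

(i) We prove (a). The Moreau-Yosida penalty is at least $(\mu,Sh-y_b)-\frac12\|\lambda\mu\|^2$. In the Lavrentiev case, we add the term $(\mu,\lambda h+Sh-y_\lambda)\le0$ to $E(h)$. Either way,
$$E(h)\ge\tfrac12\|\tilde h\|^2+(\mu,Sh)-\eta\,m_h(0)-(\mu,y_\lambda)-\tfrac12\|\lambda\mu\|^2 .$$
Moreover, $(\mu,y_\lambda)\le(\mu,g_\lambda)=\eta w^2-\|\lambda\mu\|^2$. Now (4.5) and the preceding remarks give (a).

(ii) We prove (b) for $R\ge\eta^{1/4}w$. Take $k$ from Lemma 4.5, with parameter zero in the Moreau-Yosida case. Then $k\in\mathcal U$ and $E(k)=\frac12\|k\|^2+2\eta^{3/4}R^2$. The claim follows from
$$|c_\lambda|\le\eta^{1/2}R^2,\qquad\|\lambda\mu\|\le\eta^{1/4}R,\qquad\tau\le\eta^{3/4}R .$$

(iii) Now let $R<\eta^{1/4}w$. Apply Lemma 4.4 to $\mathcal T$ with $s=w^2$ and $W=w/\eta$. Put
$$z^0=R\zeta+w^2\chi-\mathcal B,\qquad k^0=Hz^0,\qquad v=\lambda^{-1}(\mathcal Tz^0-y_\lambda)^+ .$$
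For small $\lambda$, the control $k^0$ is admissible, and
$$\|k^0\|_\infty\le\tfrac12,\qquad m_{k^0}(0)=w^2,\qquad\|k^0-Rk_0\|\le C\eta^{1/4}(R+\tau).\tag{4.6}$$
The last estimate uses $R/W\le\eta$ and $W^{-N}w^{N+2}=\eta^Nw^2\le C\eta\tau^2$.

The violation $v$ vanishes outside $V$ and on the balls with $r_j\ge W$. On the rest of $V$, we have $k^0=0$ and $\mathcal Tz^0=w^2+R\zeta$. In particular, $(k^0,v)=0$. We compare $v$ with
$$v_0=\lambda^{-1}(w^2+R\zeta-g_\lambda)^+1_D(\xi),$$
which vanishes for $|x_1|\ge2w$. By (4.2), the two functions differ only on the balls with $r_j<W$ and on $\{|x_1|<2w,\ 0<\operatorname{dist}(\xi,D)<2w\}$. These sets have total measure at most $C\sum_{r_j<W}r_j^2+Cw^2\le CW^2$. Both functions are bounded by $CW^2/\lambda$. Therefore
$$\|v-v_0\|\le CW^3/\lambda=o(\tau).$$

On $\{|x_1|<2w\}$, the function $R\zeta/\lambda$ has squared $L^2$-norm at most $C\eta R^2$, by (4.4). We use the elementary inequality $((a+a')^+)^2\le(a^+)^2+2a^+a'+(a')^2$, together with (4.5) for $k_0$. This gives
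$$\begin{aligned}\|v-\lambda\mu\|&\le C\sqrt\eta\,R+o(\tau),\\ \tfrac12\|v\|^2&\le\tfrac12\|\lambda\mu\|^2+\sigma\tau R\,m_{k_0}'(0)+C\eta R^2+o(\tau^2).\end{aligned}\tag{4.7}$$
In the Moreau-Yosida case, take $k=k^0$. Then $E(k)=\frac12\|k^0\|^2+\frac12\|v\|^2-\eta w^2$, and (b) follows from (4.6) and (4.7).

(iv) In the Lavrentiev case, the violation must be removed. Extend $v$ by zero, and use the heat semigroup of $\mathbb R^N$ to define
$$\Theta(t)=\int_0^te^{-(t-t')/\lambda}e^{(t-t')\Delta}v(t')\,dt' .$$
Then $\mathcal T_\lambda\Theta=\lambda v$. We have $0\le v\le CW^2\lambda^{-1}1_{\{|x_1|<2W\}}$ and, for small $\lambda$, $W\le\sqrt\lambda$. Convolution with the one-dimensional resolvent kernel $\frac{\sqrt\lambda}2e^{-|x_1|/\sqrt\lambda}$ therefore gives
$$0\le\Theta\le C_\eta\lambda^{3/2}e^{-|x_1|/\sqrt\lambda}.$$
Hence $\|\Theta\|_\infty=o(\tau^2)$ and $\|\Theta/\lambda\|\le C_\eta\lambda^{3/4}=o(\tau)$. The set $Q\setminus V$ stays at a positive distance from $\operatorname{supp}v$. On that set, $\Theta$ and $\nabla\Theta$ decay faster than any power of $\lambda$.

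Put $z=z^0-\chi\Theta$ and $k=Hz$. On $V$, we have $\mathcal T_\lambda z=\mathcal T_\lambda z^0-\lambda v\le y_\lambda$. Outside $V$, the constraint holds for small $\lambda$ because $y_\lambda\ge\eta^2/4$. The difference $k-k^0$ is supported in $\{|x_1|<\eta\}$ and tends to zero uniformly. Thus $k\in\mathcal U$.

Finally, $k=k^0-v+o(\tau)$ in $L^2(Q)$, and $(k^0,v)=0$. It follows that
$$\tilde k=k^0-(v-\lambda\mu)+o(\tau),\qquad E(k)=\tfrac12\|k^0\|^2+\tfrac12\|v\|^2-\eta w^2+o(\tau^2).$$
Again (4.6) and (4.7) give (b). □

### 4.4. The main result

We call $h\in\mathcal U$ *stationary* if the derivative of the regularized objective at $h$ is nonnegative in all directions $k-h$, $k\in\mathcal U$. Every $L^\infty$-local solution is stationary, since $\mathcal U$ is convex and bounded in $L^\infty(Q)$.

**Theorem 4.7.** *Let $N\ge3$ and $\sigma_M,\sigma_L\in\{-1,1\}$, and let $\eta>0$ be sufficiently small. Then the problem of Section 4.1 and the control $\bar u=\omega$ satisfy Assumptions 2.1 and 2.3, but $\bar u$ is not an $L^2$-local solution. Moreover:*

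1. *The Moreau-Yosida method recovers $\bar u$ if $\sigma_M=1$, and loses it if $\sigma_M=-1$.*
2. *The Lavrentiev method recovers $\bar u$ if $\sigma_L=1$, and loses it if $\sigma_L=-1$.*

*When $\bar u$ is lost, a fixed $L^2$-neighborhood of $\bar u$ contains no stationary point of the regularized problem for any sufficiently large $\gamma$, respectively small $\lambda$.*

*Proof.* The first assertion follows from Section 4.1, Lemma 4.3 and (4.3). Fix one of the two methods.

(i) Let $\sigma=-1$, and suppose the statement on stationary points fails along a sequence $\eta_n\to0$. We can then choose $\lambda_n\le\delta(\eta_n)$ and stationary points $h_n$ with
$$t_n:=\tau_n+\|\tilde h_n\|\le\delta(\eta_n)/n .$$
After extracting a subsequence, $\tau_n/t_n\to a\in[0,1]$ and $\tilde h_n/t_n\rightharpoonup h$. Then $x_1h\ge0$, $\|\tilde h_n\|/t_n\to1-a$, and $Sh_n/t_n\to Sh$ strongly.

Stationarity and the strong convexity of $E$ imply, for all $k\in\mathcal U$,
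$$E(k)\ge E(h_n)+b(Sh_n,Sk-Sh_n)+\tfrac12\|\tilde k-\tilde h_n\|^2 .$$
Fix $R\ge0$, and insert the control $k_n$ of Lemma 4.6(b) with amplitude $Rt_n$. Note that $\tilde k_n/t_n\to Rk_0$ strongly. Estimate $E(h_n)$ by Lemma 4.6(a), divide by $t_n^2$, and pass to the limit. The constants $c_\lambda$ and the terms quadratic in $R$ cancel, leaving
$$R\big[(h,e)+a\,m'_{k_0}(0)\big]+(1-a)^2\le a\,m_h'(0)+b\|Sh\|^2 .$$
Since $R$ is arbitrary, the bracket is nonpositive. By (4.1) and Lemma 4.1, this forces $h=0$ and $a=0$. The inequality then reads $1\le0$, a contradiction.

(ii) Let $\sigma=1$. By weak compactness and Lemma 4.1,
$$m_*=\inf\{m_h'(0):x_1h\ge0,\ \|h\|\le1,\ b\|Sh\|^2\ge1\}>0 .$$
Choose $\theta>0$ with $\theta b\|S\|^2<m_*$, where $\|S\|$ is the operator norm in $L^2(Q)$. For $\lambda\le\delta(\eta)$, minimize the regularized objective over
$$\{h\in\mathcal U:\|\tilde h\|\le\theta\tau\}.$$
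For small $\eta$, this set contains the control of Lemma 4.6(b) with $R=0$. Hence a minimizer $h_\lambda$ exists, and its value is at most $c_\lambda+C\eta^{1/16}\tau^2$.

We claim that $\|\tilde h_\lambda\|<\theta\tau$ for all small $\eta$ and all $\lambda\le\delta(\eta)$. Otherwise, take counterexamples with $\eta_n\to0$, and let $h$ be a weak limit of $\tilde h_{\lambda_n}/(\theta\tau_n)$. Then $x_1h\ge0$ and $\|h\|\le1$, and Lemma 4.6(a) gives
$$\tfrac12+\theta^{-1}m_h'(0)\le\tfrac b2\|Sh\|^2 .$$
Since $m_h'(0)\ge0$, we obtain $b\|Sh\|^2\ge1$. Therefore $m_*\le m_h'(0)\le\theta b\|S\|^2/2$, which contradicts the choice of $\theta$.

Thus $h_\lambda$ is an $L^2$-local solution of the regularized problem. It satisfies $\|h_\lambda\|\le\theta\tau+\|\lambda\mu\|=O(\lambda^{2/3})$, so $\bar u$ is recovered. □

The problems with $\sigma_L=1$ and $\sigma_L=-1$ differ only by a translation of the control. The outcome of the Lavrentiev method can therefore change under an equivalent reformulation of $(P)$.

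By Theorem 3.3, three is the least dimension in which a local solution can be lost under Assumptions 2.1 and 2.3. Our examples have some discontinuous data, and their state bound has bounded but discontinuous second derivatives. We do not decide whether a loss can occur for smooth data, or whether the separation and continuity conditions are needed in Theorem 3.3.
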